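\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand\RR{\mathbb{R}}
\newcommand\ZZ{\mathbb{Z}}
\newcommand\EE{\mathbb{E}}
\newcommand\Var{\mathbf{Var}}
\newcommand\Gap{\mathbf{Gap}}
\newcommand\tr{\operatorname{tr}}
\newcommand\cE{\mathcal{E}}
\newcommand\cH{\mathcal{H}}
\newcommand\cN{\mathcal{N}}
\newcommand\cV{\mathcal{V}}
\newcommand\fh{\mathfrak{h}}

\title{A Topological Criterion for Rapid Mixing\\ of Parallel Tempering on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel tempering, unlike simulated tempering, needs no normalizing constants. In applications its distributions often form a grid, a ring or another graph, whereas the known spectral gap bounds concern a ladder of temperatures. We characterize rapid mixing on an arbitrary graph when polynomially many replicas per vertex are allowed: it holds if and only if no complex-valued product function relaxes slowly. We then show that the comparison with simulated tempering is governed by first homology. If every cycle can be filled, at polynomial cost, with cycles of overlapping distributions, then parallel tempering mixes rapidly whenever ideally weighted simulated tempering does. If the short cycles do not generate all cycles, it can be exponentially slower, whatever the number of replicas. This already happens for umbrella sampling of a one-dimensional Gaussian.
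\end{abstract}

\section{Introduction}
Tempering methods sample a multimodal distribution by linking it to a family of other distributions. Simulated tempering moves one sample through the family, and needs the normalizing constants to do so. Parallel tempering keeps samples at all members of the family and swaps them in pairs, so that the constants cancel. It is a basic question what this convenience costs. Zheng \cite{zheng} showed that, given enough overlap, rapid mixing of parallel tempering implies rapid mixing of simulated tempering. Lower bounds on the spectral gap of parallel tempering appear in \cite{mz,conditions,son,rudzis}. Lee and Shen \cite{ls} improved the bound of \cite{conditions} to a quasi-polynomial one. In view of the polynomial bounds for simulated tempering \cite{glr}, they asked whether simulated tempering can succeed where parallel tempering fails. These works all concern a ladder. Practitioners also exchange along several parameters at once, or between umbrella windows on an angle \cite{sko,yp}, and they may keep many replicas of each distribution \cite{rp}.

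In this paper, we study the question on an arbitrary graph. The canonical path of \cite{ls} carries a sample along the ladder and puts back every sample it displaces. A sample carried around a cycle leaves the other samples shifted, and we find that undoing this shift can take exponential time. The reason is a conserved winding number. Our main result, Theorem~\ref{main}, says that with polynomially many replicas per vertex, approximate conservation laws of product form are the \emph{only} obstruction to rapid mixing. It makes no assumption about modes, and the size of the state space does not enter. Theorem~\ref{fill} deduces that parallel tempering matches simulated tempering up to a polynomial when the graph has no holes, as on a fine grid in a box of parameters. For example, exchanging temperature and external field samples the mean-field Potts model in polynomial time at every temperature. We complement this with two upper bounds. Theorem~\ref{hole} shows that every large hole causes an exponential loss for some instance, and Theorem~\ref{gauss} gives a natural instance on a ring.

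The upper bounds hold for every number of replicas, including one per vertex. The lower bounds need a large polynomial number, which we have not optimized. In particular, we do not address a ladder with one replica per level.

\section{Preliminaries}
Let $G=(V,E)$ be a finite connected simple graph with $N=|V|\ge2$, and put $D=|V|+|E|$. Each vertex $v$ carries a positive probability density $\pi_v$ on a common measure space $(\mathcal X,dx)$ and a $\pi_v$-reversible kernel $T_v$. Let $K\ge2$ be such that $\pi_u\le K\pi_v$ whenever $u,v$ are adjacent. Only $\log K$ enters Theorem~\ref{main}, so $K$ may be exponentially large.

For a kernel $P$ reversible with respect to $\mu$, the spectral gap is
$$\Gap(P)=\inf_F\frac{\langle F,(I-P)F\rangle_\mu}{\Var_\mu(F)}.$$
Functions are complex-valued throughout, which does not change this infimum. We write $\|\cdot\|_v$ for the norm of $L^2(\pi_v)$ and $\cE_v(f)=\langle f,(I-T_v)f\rangle_{\pi_v}$. The letters $c,C$ without subscripts denote positive absolute constants that may change between occurrences.

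\paragraph{Parallel tempering.} A state consists of $n$ unordered replicas $x_{v,1},\dots,x_{v,n}$ at each vertex $v$. The chain $P_n$ holds with probability $\frac12$, and otherwise picks a uniform element of $V\cup E$. For a vertex $v$, it applies $T_v$ to a uniform replica at $v$. For an edge $uv$, it picks uniform replicas $x$ at $u$ and $y$ at $v$, and swaps them with probability
$$\min\left\{1,\frac{\pi_u(y)\pi_v(x)}{\pi_u(x)\pi_v(y)}\right\}.$$
The chain is reversible for $\Pi=\bigotimes_v\pi_v^{\otimes n}$. The classical algorithm is the case where $G$ is a path and $n=1$.

Functions of the state are the functions in $L^2(\Pi)$ that are \emph{symmetric} in the replicas of each vertex. Let $Q_{uv}$ be the swap kernel on two replicas. Its Dirichlet form is
$$\cE_{uv}(F)=\frac12\iint|F(x,y)-F(y,x)|^2\min\{\pi_u(x)\pi_v(y),\pi_u(y)\pi_v(x)\}\,dx\,dy.$$
With superscripts indicating the coordinates acted on, $I-P_n=H/(2D)$, where
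$$H=\sum_{v\in V}\frac1n\sum_j(I-T_v)^{(v,j)}+\sum_{uv\in E}\frac1{n^2}\sum_{i,j}(I-Q_{uv})^{(u,i),(v,j)},\qquad 0\le H\le 2D.$$

\paragraph{Simulated tempering.} This process lives on $V\times\mathcal X$. From $(v,x)$ it applies $T_v$ at rate one, and it moves to each neighbor $(u,x)$ at rate $\min\{1,\pi_u(x)/\pi_v(x)\}$. It thus uses the exact normalizing constants. Its spectral gap $\gamma_{st}$ is the largest constant such that, for all $f=(f_v)_{v\in V}$,
\begin{equation}\label{st}
\gamma_{st}\min_{m\in\mathbb C}\sum_v\|f_v-m\|_v^2\le\cE_{st}(f):=\sum_v\cE_v(f_v)+\sum_{uv\in E}\int|f_u-f_v|^2\min\{\pi_u,\pi_v\}\,dx.
\end{equation}
Passing to discrete time costs a factor $O(N)$.

\paragraph{The product gap.} For $f=(f_v)$ with $\|f_v\|_v=1$ for all $v$, define
$$\cH(f)=\sum_v\cE_v(f_v)+\sum_{uv\in E}\cE_{uv}(f_u\otimes f_v),\qquad\cV(f)=\sum_v\Var_{\pi_v}(f_v),\qquad\gamma_\otimes=\inf_{\cV(f)>0}\frac{\cH(f)}{\cV(f)}.$$
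Like $\gamma_{st}$, this quantity involves only functions of a single sample. The difference lies in the edge terms. In $\cE_{st}$ they ask that $f_u$ and $f_v$ be \emph{equal} where the densities overlap. In $\cH$ they only ask that $f_u$ and $f_v$ be \emph{proportional}, and the factors need not multiply to one around a cycle.

\paragraph{Faces.} Identify an oriented closed walk with its vector of signed edge counts in $\ZZ^E$. Fix a collection of simple cycles, called \emph{faces}. They \emph{fill $G$ with cost $A\ge1$} if every simple cycle is a sum of oriented faces, with repetitions allowed, of total length at most $A$. Such an $A$ exists exactly when gluing a disc to each face gives a complex with trivial first integer homology.

A tree needs no faces. A box in $\ZZ^k$ is filled by its unit squares with cost $2N^2$. Indeed, the steps of a cycle can be sorted by coordinate direction with at most $N^2/2$ adjacent transpositions. Each transposition adds one square, and the sorted walk is zero in $\ZZ^E$.

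\paragraph{The overlap constant.} For an edge or face $\sigma$, let $\omega_\sigma=\min_{v\in\sigma}\pi_v$ and $\|f\|_\sigma^2=\int|f|^2\omega_\sigma$. Let $\Lambda\ge1$ satisfy
\begin{equation}\label{overlap}
\|f\|_v^2\le\Lambda\left(\cE_v(f)+\|f\|_\sigma^2\right)\qquad\text{for all }\sigma,\ v\in\sigma,\ f\in L^2(\pi_v).
\end{equation}
If the faces have length at most $\ell$, where $\ell\ge3$, we may take $\Lambda=K^{\ell/2}$.

There is also a bound in the style of \cite{conditions,ls}. Suppose each $v$ has its own partition of $\mathcal X$ into modes $S$, the restriction of $T_v$ to each mode has gap at least $\lambda\in(0,1]$, and $\omega_\sigma(S)\ge\phi\,\pi_v(S)$ for $\sigma\ni v$. If $m$ is the mean of $f$ on $S$, then
$$\phi\,\pi_v(S)|m|^2\le2\int_S|f|^2\omega_\sigma+2\int_S|f-m|^2\pi_v.$$
Summing over the modes shows that $\Lambda=3/(\phi\lambda)$ works, however many modes there are.

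\section{Lower Bound on the Spectral Gap}
In this section, we show that the product gap determines whether parallel tempering mixes rapidly, and we compare it with the gap of simulated tempering.

\begin{theorem}\label{main}
For every $n\ge1$, we have $\Gap(P_n)\le\gamma_\otimes/2$. Conversely, if $0<\gamma\le\min\{\gamma_\otimes,1\}$ and $n\ge CD^{15}(\log K)^3/\gamma^4$, then
$$\Gap(P_n)\ge\frac{\gamma}{16Dn}.$$
\end{theorem}

\begin{theorem}\label{fill}
If the faces fill $G$ with cost $A$ and satisfy Eq~\eqref{overlap}, then
$$\gamma_\otimes\ge\frac{\min\{\gamma_{st},1\}}{2704\,D^2A^2\Lambda^3}.$$
Hence there is an $n$ for which $n$ and $1/\Gap(P_n)$ are bounded by a polynomial in $D,A,\Lambda,\log K$ and $1/\gamma_{st}$.
\end{theorem}

Unlike \cite{conditions,ls}, we do not use canonical paths. We regard $P_n$ as a binary collision process (see \cite{caputo}) and split a function according to how many replicas it involves. The scheme comes from the theory of mean-field Bose gases \cite{lnss}: linearize when few replicas are involved, use a de Finetti theorem when many are, and join the two estimates by localization. The usual finite quantum de Finetti theorem \cite{ckmr} would need $n$ to exceed the size of $\mathcal X$. We avoid this by expressing the swap form through a few one-replica observables.

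Fix $\gamma$ and $n$ as in the second part of Theorem~\ref{main}. Let $E_{v,j}$ average over the coordinate $x_{v,j}$, and set
$$q_{v,j}=I-E_{v,j},\qquad\cN=\frac1n\sum_{v,j}q_{v,j}.$$
The $q_{v,j}$ are commuting orthogonal projections. So $\cN$ has eigenvalues $k/n$ with $0\le k\le Nn$, and its kernel consists of the constants. Our first lemma is useful when $\cN$ is small.

\begin{lemma}\label{low}
On symmetric functions, $H\ge\frac\gamma2\cN-2D\cN^2$.
\end{lemma}
\begin{proof}
Let $H_1$ be the operator $H$ for $n=1$, so that $\cH(f)=\langle\bigotimes f_v,H_1\bigotimes f_v\rangle$. Take $f_v$ proportional to $1+tg_v$, where $g_v$ has mean zero, and let $t\to0$ in $\cH(f)\ge\gamma\cV(f)$. Since $H_11=0$, this gives
\begin{equation}\label{linear}
\langle g,H_1g\rangle\ge\gamma\|g\|^2\qquad\text{for }g=\sum_vg_v(x_v).
\end{equation}

Now let $H_1$ act on the coordinates $(x_{v,1})_v$ of a symmetric function $F$. By symmetry, $\langle F,HF\rangle=\langle F,H_1F\rangle$. Put $\cN_1=\sum_vq_{v,1}$, and write $F=F_0+F_1+F_{\ge2}$ according to the eigenvalue of $\cN_1$. We have $H_1F_0=0$, and Eq~\eqref{linear} applies to $F_1$ when the other coordinates are frozen. Using $\|a+b\|^2\ge\frac12\|a\|^2-\|b\|^2$, we get
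$$\langle F,H_1F\rangle\ge\frac\gamma2\|F_1\|^2-2D\|F_{\ge2}\|^2\ge\left\langle F,\left(\frac\gamma2\cN_1-2D\cN_1(\cN_1-1)\right)F\right\rangle,$$
where the second step holds on each eigenspace of $\cN_1$. By symmetry again, $\langle F,\cN_1F\rangle=\langle F,\cN F\rangle$ and
\[\langle F,\cN_1(\cN_1-1)F\rangle=\sum_{u\ne v}\langle F,q_{u,1}q_{v,1}F\rangle\le\langle F,\cN^2F\rangle.\qedhere\]
\end{proof}

To treat large $\cN$, we first decompose the swaps. Orient each edge $uv$ and put $r=\pi_v/\pi_u$, so that the weight in $\cE_{uv}$ is $\pi_u(x)\pi_u(y)\min\{r(x),r(y)\}$. A \emph{channel} $\alpha$ of this edge is an integer $k$ with $|k|\le\lceil\log_2K\rceil$. Define $\cE_\alpha$ like $\cE_{uv}$, but with the weight $2^k\pi_u(x)\pi_u(y)\mathbf 1_S(x)\mathbf 1_S(y)$, where $S=\{r\ge2^k\}$. Summing a geometric series gives
\begin{equation}\label{channels}
\tfrac12\cE_{uv}\le\sum_{\alpha\text{ of }uv}\cE_\alpha\le2\cE_{uv}.
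\end{equation}
Let $\fh=\bigoplus_vL^2(\pi_v)$. The maps $J_\alpha f=\mathbf 1_Sf_u$ and $L_\alpha f=2^{k/2}\mathbf 1_Sf_v$ are contractions from $\fh$ to $L^2(\pi_u)$, and
\begin{equation}\label{wedge}
\cE_\alpha(f_u\otimes f_v)=\|J_\alpha f\|^2\|L_\alpha f\|^2-|\langle J_\alpha f,L_\alpha f\rangle|^2.
\end{equation}

On $\fh$, let $U=\bigoplus_v(I-T_v)$, let $q$ subtract from each $f_v$ its mean, and let $I_v$ be the projection onto $L^2(\pi_v)$. A \emph{density operator} is a positive semidefinite operator $\Gamma$ of trace one. We define
$$d_\alpha(\Gamma)=\tr(\Gamma J_\alpha^*J_\alpha)\tr(\Gamma L_\alpha^*L_\alpha)-|\tr(\Gamma J_\alpha^*L_\alpha)|^2,\qquad h(\Gamma)=\tr(\Gamma U)+\sum_\alpha d_\alpha(\Gamma).$$
Both are nonnegative by Cauchy--Schwarz. The next lemma extends the definition of $\gamma_\otimes$ to density operators. It uses Gaussian rounding, as in \cite{lstz}.

\begin{lemma}\label{round}
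If $\Gamma$ is a density operator with $\tr(\Gamma I_v)\ge\frac1{2N}$ for all $v$, then $h(\Gamma)\ge c\gamma N^{-4}\tr(\Gamma q)$.
\end{lemma}
\begin{proof}
A centered, circularly symmetric complex Gaussian vector $\zeta$ with covariance eigenvalues $\lambda_j$ satisfies
$$\EE\|\zeta\|^4\le2(\EE\|\zeta\|^2)^2,\qquad\EE e^{-t\|\zeta\|^2}=\prod_j(1+t\lambda_j)^{-1}\le(1+t\,\EE\|\zeta\|^2)^{-1}.$$
The second bound and Markov's inequality give $\Pr(\|\zeta\|^2<\delta\,\EE\|\zeta\|^2)\le e\delta$.

Let $g\in\fh$ be such a vector with covariance $\Gamma$. For any scalar $z$, Eq~\eqref{wedge} gives $\cE_\alpha(g_u\otimes g_v)\le\|J_\alpha g\|^2\|L_\alpha g-zJ_\alpha g\|^2$. By Cauchy--Schwarz and the fourth moment bound,
$$\EE\,\cE_\alpha(g_u\otimes g_v)\le2\,\EE\|J_\alpha g\|^2\cdot\min_z\EE\|L_\alpha g-zJ_\alpha g\|^2=2d_\alpha(\Gamma).$$
Hence each of the following four statements fails with probability at most $\frac15$:
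$$\min_v\|g_v\|_v^2\ge\frac1{30N^2},\qquad\|g\|^2\le5,\qquad\|qg\|^2\ge\frac{\tr(\Gamma q)}{15},\qquad\langle g,Ug\rangle+\sum_\alpha\cE_\alpha(g_u\otimes g_v)\le10h(\Gamma).$$
Choose $g$ satisfying all four, and let $f_v=g_v/\|g_v\|_v$. Then $\cV(f)\ge\tr(\Gamma q)/75$, and $\cH(f)\le CN^4h(\Gamma)$ by Eq~\eqref{channels}. The claim follows from $\cH(f)\ge\gamma\cV(f)$.
\end{proof}

We next need a de Finetti lemma whose error does not depend on the dimension. Its proof measures some factors and conditions on the outcome, as in \cite{bh}. For an operator $o$ on $\fh$, let $o^{(i)}$ be its action on the $i^{\text{th}}$ factor of $\fh^{\otimes M}$.

\begin{lemma}\label{definetti}
Let $o_1,\dots,o_p$ be self-adjoint contractions on $\fh$, and let $\Psi\in\fh^{\otimes M}$ be a permutation-invariant unit vector, with $M>p$. There is a random density operator $\Gamma$ such that the variables $y_k=\tr(\Gamma o_k)$ satisfy
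$$\EE y_k=\langle\Psi,o_k^{(1)}\Psi\rangle,\qquad\left|\EE y_ky_l-\langle\Psi,o_k^{(1)}o_l^{(2)}\Psi\rangle\right|\le C\sqrt{p/M}\qquad\text{for all }k,l.$$
\end{lemma}
\begin{proof}
Choose disjoint groups $B_0,\dots,B_p$ of $s=\lfloor M/(p+1)\rfloor$ factors each. Let $Z_k$ be the average of $o_k^{(i)}$ over $i\in B_k$, and let $Z_k'$ be its average over $i\in B_0$. Permutation invariance gives
$$\|(Z_k-Z'_k)\Psi\|^2=\frac2s\left(\|o_k^{(1)}\Psi\|^2-\langle\Psi,o_k^{(1)}o_k^{(2)}\Psi\rangle\right)\le\frac4s.$$
The operators $Z_1,\dots,Z_p$ commute. Partition $[-1,1]^p$ into finitely many cubes of side at most $s^{-1/2}$. Label each cube by one of its points $z$, and let $R_z$ be its joint spectral projection. Pick $z$ with probability $\|R_z\Psi\|^2$, and put $\Psi_z=R_z\Psi/\|R_z\Psi\|$. Define $\Gamma$ by $\tr(\Gamma o)=\langle\Psi_z,o^{(i)}\Psi_z\rangle$ for $i\in B_0$.

Since $R_z$ does not act on $B_0$, this definition does not depend on $i$, and $R_z$ commutes with $Z'_k$. Thus $y_k=\langle\Psi_z,Z'_k\Psi_z\rangle$, which gives the formula for $\EE y_k$. Moreover,
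$$\EE(y_k-z_k)^2\le\sum_z\|(Z'_k-z_k)R_z\Psi\|^2\le2\|(Z'_k-Z_k)\Psi\|^2+\frac2s\le\frac{10}s.$$
Therefore consecutive members of the list $\EE y_ky_l$, $\EE z_kz_l$, $\langle\Psi,Z_kZ_l\Psi\rangle$, $\langle\Psi,o_k^{(1)}o_l^{(2)}\Psi\rangle$ differ by $O(s^{-1/2})$.
\end{proof}

\begin{lemma}\label{high}
On symmetric functions, $H\ge c\gamma N^{-5}\cN-C(D\log K)^{3/2}n^{-1/2}$.
\end{lemma}
\begin{proof}
Let $F$ be a symmetric unit vector, and let $M=Nn$. Define $\Psi((v_1,x_1),\dots,(v_M,x_M))$ to be zero unless each vertex occurs exactly $n$ times among the $v_i$. In that case, let it be $(n!^N/M!)^{1/2}$ times the value of $F$ at the state that places each $x_i$ at $v_i$. Then $\Psi$ is a permutation-invariant unit vector in $\fh^{\otimes M}$, and
\begin{equation}\label{onebody}
\langle\Psi,q^{(1)}\Psi\rangle=\frac1N\langle F,\cN F\rangle,\qquad\langle\Psi,U^{(1)}\Psi\rangle=\frac1N\sum_v\langle F,(I-T_v)^{(v,1)}F\rangle.
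\end{equation}

Fix a channel $\alpha$ of an edge $uv$, and drop the subscript from $J_\alpha,L_\alpha$. Write $\cE_\alpha(F)$ for the form in the coordinates $x_{u,1},x_{v,1}$, averaged over the others. A fraction $n^2/(M(M-1))$ of the admissible label sequences begin with $u,v$. Exchanging the first two factors turns $J^{(1)}L^{(2)}\Psi$ into $L^{(1)}J^{(2)}\Psi$. Write $J^*L=X+iY$ with $X,Y$ self-adjoint. Then
\begin{align}
\frac{n^2}{M(M-1)}\cE_\alpha(F)&=\frac12\left\|J^{(1)}L^{(2)}\Psi-L^{(1)}J^{(2)}\Psi\right\|^2\notag\\
&=\left\langle\Psi,\left((J^*J)^{(1)}(L^*L)^{(2)}-X^{(1)}X^{(2)}-Y^{(1)}Y^{(2)}\right)\Psi\right\rangle,\label{twobody}
\end{align}
where the mixed terms in $X$ and $Y$ cancel by permutation invariance.

Apply Lemma~\ref{definetti} to $U/2$, $q$, all the $I_v$, and the operators $J^*J,L^*L,X,Y$ of every channel. There are $p\le CD\log K$ of them. Let $\eta=C\sqrt{p/M}$ be the resulting error. The right side of Eq~\eqref{twobody} is within $3\eta$ of $\EE d_\alpha(\Gamma)$. Since $n^2/(M(M-1))\le\frac12$, Eq~\eqref{channels} and Eq~\eqref{onebody} give
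$$\EE h(\Gamma)\le\langle F,HF\rangle+3p\eta.$$

The variable $\tr(\Gamma I_v)$ has mean $1/N$ and second moment at most $\frac{n(n-1)}{M(M-1)}+\eta\le N^{-2}+\eta$. By Chebyshev's inequality and a union bound, the hypothesis of Lemma~\ref{round} fails with probability at most $4N^3\eta$. We always have $h(\Gamma)\ge0$ and $\tr(\Gamma q)\le1$, so
$$\EE h(\Gamma)\ge c\gamma N^{-4}\left(\frac1N\langle F,\cN F\rangle-4N^3\eta\right).$$
Comparing the last two displays proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For the upper bound, take $F=\prod_{v,j}f_v(x_{v,j})$ with $\|f_v\|_v=1$. Then $\langle F,HF\rangle=\cH(f)$ and
$$\Var_\Pi(F)=1-\prod_v\left(1-\Var_{\pi_v}(f_v)\right)^n\ge\frac{\cV(f)}N.$$
So for every $n$,
\begin{equation}\label{upper}
\Gap(P_n)\le\frac N{2D}\gamma_\otimes\le\frac{\gamma_\otimes}2.
\end{equation}

For the lower bound, let $F$ be a symmetric unit vector of mean zero, and let $t_0=\gamma/(8D)$. Let $\vartheta(t)$ equal $0$ for $t\le t_0/2$ and $\pi/2$ for $t\ge t_0$, and be linear in between. Put
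$$F'=\cos(\vartheta(\cN))F,\qquad F''=\sin(\vartheta(\cN))F.$$
These functions are symmetric, and $\|F'\|^2+\|F''\|^2=1$.

Only eigenvalues of $\cN$ in $[1/n,t_0]$ occur in $F'$, so Lemma~\ref{low} gives $\langle F',HF'\rangle\ge\frac\gamma{4n}\|F'\|^2$. Only eigenvalues above $t_0/2$ occur in $F''$, so Lemma~\ref{high} and the assumption on $n$ give
$$\langle F'',HF''\rangle\ge c\gamma^2D^{-6}\|F''\|^2\ge\frac\gamma{4n}\|F''\|^2.$$

Let $F_k$ be the component of $F$ with $\cN=k/n$. Each term of $H$ acts on at most two coordinates, so $\langle F_k,HF_l\rangle=0$ when $|k-l|>2$. Since $\vartheta$ has slope at most $\pi/t_0$,
\begin{align*}
\left|\langle F,HF\rangle-\langle F',HF'\rangle-\langle F'',HF''\rangle\right|&\le\sum_{0<|k-l|\le2}\left(1-\cos\left(\vartheta(\tfrac kn)-\vartheta(\tfrac ln)\right)\right)|\langle F_k,HF_l\rangle|\\
&\le\frac{16\pi^2D}{n^2t_0^2}\le\frac\gamma{8n}.
\end{align*}
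Thus $\langle F,HF\rangle\ge\gamma/(8n)$. Dividing by $2D$ completes the proof.
\end{proof}

We turn to Theorem~\ref{fill}. The idea is to rescale each $f_v$ so that neighbors which were nearly proportional become nearly equal. The faces guarantee that this can be done consistently.

\begin{proof}[Proof of Theorem~\ref{fill}]
Assume $\gamma_{st}>0$. Take $f$ with $\|f_v\|_v=1$ for all $v$, and put
$$\epsilon=\cH(f),\qquad\delta=\frac{169DA^2\Lambda^3\epsilon}{\min\{\gamma_{st},1\}}.$$
It suffices to show that $\cV(f)\le16N\delta$. This is trivial if $\delta>\frac1{16}$, so assume $\delta\le\frac1{16}$. By Eq~\eqref{overlap}, $\frac1{2\Lambda}\le\|f_v\|_\sigma^2\le1$ for every edge or face $\sigma$ and every $v\in\sigma$.

Fix an orientation of an edge $e=uv$, and let $c_{uv}f_u$ be the projection of $f_v$ onto $f_u$ in $L^2(\omega_e)$. The weight in $\cE_{uv}$ is at least $\omega_e(x)\omega_e(y)$, so $\epsilon\ge\|f_u\|_e^2\|f_v-c_{uv}f_u\|_e^2$. Hence
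$$\|f_v-c_{uv}f_u\|_e^2\le2\Lambda\epsilon,\qquad|c_{uv}|^2\ge\frac1{2\Lambda}-2\Lambda\epsilon\ge\frac1{4\Lambda}.$$
Set $c_{vu}=1/c_{uv}$. For both orientations we then have
\begin{equation}\label{prop}
\|f_v-c_{uv}f_u\|_e\le3\Lambda\sqrt\epsilon.
\end{equation}

For a closed walk $\tau$, let $c_\tau$ be the product of the $c_{uv}$ along it. This depends only on the vector $\tau\in\ZZ^E$, and it turns sums into products. Consider an oriented face $\sigma=(v_0,\dots,v_j=v_0)$, and put $\widetilde f_i=f_{v_i}/(c_{v_0v_1}\cdots c_{v_{i-1}v_i})$. Since $\omega_\sigma\le\omega_e$ for each edge $e$ of $\sigma$, Eq~\eqref{prop} gives
$$\|\widetilde f_i-\widetilde f_{i-1}\|_\sigma\le\rho\|\widetilde f_i\|_\sigma,\qquad\text{where }\rho=5\Lambda^{3/2}\sqrt\epsilon.$$
Iterating, $\|\widetilde f_0-\widetilde f_j\|_\sigma\le((1+\rho)^j-1)\|\widetilde f_j\|_\sigma$. As $\widetilde f_0=c_\sigma\widetilde f_j$, this says $1+|c_\sigma-1|\le(1+\rho)^j$. The function $z\mapsto1+|z-1|$ is submultiplicative, and $A\rho\le1$. Therefore every simple cycle $\tau$ satisfies
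$$|c_\tau-1|\le(1+\rho)^A-1\le2A\rho.$$

Fix a spanning tree. Choose nonzero scalars $b_v$ with $b_u=b_vc_{uv}$ on its edges and $\max_v|b_v|=1$, and let $g_v=b_vf_v$. For an edge outside the tree, $b_vc_{uv}/b_u$ equals $c_\tau$ for its fundamental cycle $\tau$. So for every edge,
$$\|g_v-g_u\|_e\le\|f_v-c_{uv}f_u\|_e+|b_vc_{uv}/b_u-1|\le13A\Lambda^{3/2}\sqrt\epsilon.$$
It follows that $\cE_{st}(g)\le169DA^2\Lambda^3\epsilon$. By Eq~\eqref{st}, $\sum_v\|g_v-m\|_v^2\le\delta\le\frac1{16}$ for some $m$. A vertex with $|b_v|=1$ shows that $|m|\ge\frac34$. Then $|b_v|=\|g_v\|_v\ge\frac12$ at every vertex, and so $\cV(f)\le4\delta$. The last claim of the theorem follows from Theorem~\ref{main}.
\end{proof}

Theorem~\ref{fill} applies to every exponential family with bounded statistics, on a fine enough grid in a box. As an illustration, consider the mean-field Potts model with $r$ colors on $d$ sites,
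$$\pi_{b,\xi}(x)\propto\exp\Big(\frac b{2d}\sum_{a=1}^rk_a(x)^2+\sum_{a=1}^r\xi_ak_a(x)\Big),$$
where $k_a(x)$ counts the sites of color $a$. For $r\ge3$, exchanging temperatures alone is exponentially slow at the critical point \cite{br,torpid}. The remedies in \cite{br,rudzis} modify the family by an entropy term. We show that ordinary external fields suffice.

\begin{corollary}
Fix $r\ge2$ and $\beta>0$. Let $G$ be a regular grid spanning $[0,\beta]\times[-\log d,0]^r$, with spacings in $[\frac1{2d},\frac1d]$, and let each $T_v$ be heat-bath Glauber dynamics. For some $n$ polynomial in $d$, the chain $P_n$ mixes in polynomial time from every initial state.
\end{corollary}
\begin{proof}
Here we may take $K=e$, $\Lambda=e^2$ and $A=2N^2$, and $N$ is polynomial in $d$. For polynomial $n$, so is $\log(1/\min\Pi)$. It remains to bound $\gamma_{st}$. Write $\lesssim$ for an inequality up to a factor polynomial in $d$.

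Given $x$, let $v(x)$ be a grid point nearest to $(0,\xi)$, where $e^{\xi_a}=\max\{k_a,1\}/d$. For every $v$, the standard estimate for multinomial coefficients and the exchangeability of $\pi_v$ give
$$\pi_{v(x)}(x)\gtrsim\prod_a(k_a/d)^{k_a}\ge(d+1)^{-r}\binom d{k_1,\dots,k_r}^{-1}\gtrsim\pi_v(x).$$
The function $\log\pi_{b,\xi}(x)$ is concave in $(b,\xi)$. So $\pi_u(x)\gtrsim\pi_v(x)$ for all $u$ on a lattice path that follows the segment from $v$ to $v(x)$. Cauchy--Schwarz along these paths gives
$$\sum_{v,x}\pi_v(x)|f_v(x)-f_{v(x)}(x)|^2\lesssim\cE_{st}(f).$$

On the side $V_0=\{b=0\}$ the measures are products, so $\Var_{\pi_u}(f_u)\le d\,\cE_u(f_u)$. Neighboring densities have bounded ratio, so the squared difference of neighboring means is $\lesssim\cE_{st}(f)$. Hence, for some $m$,
$$\sum_{v,x}\pi_v(x)|f_{v(x)}(x)-m|^2\lesssim\sum_{u\in V_0}\|f_u-m\|_u^2\lesssim\cE_{st}(f).$$
The last two displays give $1/\gamma_{st}\lesssim1$.
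\end{proof}

\section{Upper Bounds on the Spectral Gap}
In this section, we show that the topological assumption is needed. If cycles of length at most $\ell$ fill $G$ at polynomial cost, Theorem~\ref{fill} loses only $K^{O(\ell)}$ times a polynomial. If they do not fill $G$, a loss of $K^{\Omega(\ell)}$, up to a polynomial, is unavoidable.

\begin{theorem}\label{hole}
Suppose the cycles of length at most $\ell$ do not generate all cycles of $G$ over $\ZZ$. For every $K\ge2$, there is an instance on $G$ with adjacent density ratios at most $K$ such that
$$\gamma_{st}\ge\frac c{D^7\sqrt K}\qquad\text{and}\qquad\Gap(P_n)\le2NK^{-\ell/4}\quad\text{for every }n\ge1.$$
\end{theorem}

In the instance, every $\pi_v$ has $p$ modes, and a trip around a hole shifts them cyclically. Simulated tempering changes mode by making that trip. A swap moves two samples in opposite directions, so their shifts cancel.

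\paragraph{Construction.} Consider the quotient of the group of cycles by the subgroup generated by cycles of length at most $\ell$. It is a nontrivial finitely generated abelian group, so it maps onto $\ZZ_p$ for some prime $p$. If it is infinite, we take $p=2$. Fix a spanning tree. Let $\theta(u,v)\in\ZZ_p$ be the image of the fundamental cycle of the oriented edge $uv$, with $\theta=0$ on the tree. Then $\theta$ is not identically zero, and it sums to zero along every closed walk of length at most $\ell$. For arbitrary vertices $w,v$, let $\theta(w,v)$ be its sum along a fixed shortest path from $w$ to $v$.

Let $\mathcal X=V\times\ZZ_p$ and $\pi_v(w,a)\propto K^{-\operatorname{dist}(v,w)/2}$. Adjacent densities have ratio at most $K$. The \emph{mode} of $(w,a)$ at $v$ is $\mu_v(w,a)=a+\theta(w,v)$, which is uniform under $\pi_v$. The kernel $T_v$ resamples from $\pi_v$ conditioned on the mode.

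\begin{lemma}\label{character}
For every nonzero $k\in\ZZ_p$, some edge $uv$ satisfies $|e^{2\pi ik\theta(u,v)/p}-1|\ge4/N$.
\end{lemma}
\begin{proof}
This is clear for $p=2$. Otherwise the quotient group is finite. Let $t(u,v)\in(-\frac12,\frac12)$ represent $k\theta(u,v)/p$ modulo $1$, and suppose $|t|<1/N$ on all edges. The sum of $t$ along a simple cycle of length at most $\ell$ is an integer of absolute value less than one, so it is zero. Thus $t$ defines a homomorphism from a finite group to $\RR$, which must vanish. Evaluating it on fundamental cycles gives $t=0$, a contradiction. Finally, $|e^{2\pi it}-1|\ge4|t|$ for $|t|\le\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{hole}]
We first bound $\gamma_{st}$. Given $f$, let $m_v(a)$ be the mean of $f_v$ on mode $a$, so that $\cE_v(f_v)=\|f_v-m_v\circ\mu_v\|_v^2$. For an edge $uv$, the point $(u,a)$ has mode $a$ at $u$ and mode $a+\theta(u,v)$ at $v$. Its mass is at least $1/(pN\sqrt K)$ under both densities. Hence, in $L^2$ of the uniform law on $\ZZ_p$,
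$$\|m_u-m_v(\cdot+\theta(u,v))\|^2\le\Delta^2:=3N\sqrt K\,\cE_{st}(f).$$
Fix a root $o$. Following the tree gives $\|m_v-m_o\|\le(N-1)\Delta$ for all $v$. Thus $\|m_o-m_o(\cdot+\theta(u,v))\|\le2N\Delta$ for every edge. Sum the squares over the edges and expand $m_o$ in characters. By Lemma~\ref{character}, $\Var(m_o)\le DN^4\Delta^2$. If $m$ is the mean of $m_o$, then
$$\sum_v\|f_v-m\|_v^2\le3\cE_{st}(f)+3N^3\Delta^2+3N\Var(m_o)\le CD^7\sqrt K\,\cE_{st}(f).$$

For parallel tempering, take $f_v=e^{2\pi i\mu_v/p}$. Then $\cE_v(f_v)=0$ and $\cV(f)=N$. Call $x=(w,a)$ \emph{good} for the edge $uv$ if $\operatorname{dist}(w,u)+\operatorname{dist}(w,v)<\ell$. In that case the closed walk through $w,u,v$ has length at most $\ell$, so $f_v(x)=e^{2\pi i\theta(u,v)/p}f_u(x)$. Swapping two good points therefore preserves $f_u\otimes f_v$.

The swap weight is at most $\sqrt{\pi_u(x)\pi_v(x)}\sqrt{\pi_u(y)\pi_v(y)}$. The function $\sqrt{\pi_u\pi_v}$ has total mass at most one, and mass at most $NK^{-\ell/4}$ on the points that are not good. So $\cE_{uv}(f_u\otimes f_v)\le4NK^{-\ell/4}$, and $\gamma_\otimes\le4|E|K^{-\ell/4}$. Eq~\eqref{upper} completes the proof.
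\end{proof}

The same obstruction occurs in a natural example. Let $\varphi$ be the standard Gaussian density on $\RR$, and place $N$ umbrella windows of stiffness $\kappa\ge1$ on the angle $x\bmod2\pi$:
$$\pi_v(x)\propto\varphi(x)\,e^{\kappa\cos(x-\theta_v)},\qquad\theta_v=2\pi v/N,\qquad v\in\ZZ_N.$$
Let $G$ be the ring, and let $T_v$ be the Metropolis chain with proposal uniform on $[x-\frac1N,x+\frac1N]$.

\begin{theorem}\label{gauss}
For all $N\ge\max\{\kappa,3\}$ and all $n\ge1$,
$$\gamma_{st}\ge cN^{-4}\qquad\text{and}\qquad\Gap(P_n)\le C\sqrt\kappa\,e^{-\kappa}.$$
Moreover, from a suitable initial distribution, the law of a uniformly chosen replica at any vertex $v$ after $t$ steps is at total variation distance at least $c-Ct\sqrt\kappa\,e^{-\kappa}$ from $\pi_v$. Both statements about $P_n$ remain true if swaps are allowed between all pairs of windows.
\end{theorem}
\begin{proof}
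Let $Z=\frac1{2\pi}\int_0^{2\pi}e^{\kappa\cos x}dx\ge ce^\kappa/\sqrt\kappa$ and $\psi_v(x)=e^{\kappa\cos(x-\theta_v)}/Z$. Write $\asymp$ for equality up to absolute constant factors. The $2\pi$-periodization of $\varphi$ is bounded above and below, so $\pi_v\asymp\varphi\psi_v$. Since $N\ge\kappa$, each $\psi_v$ varies by a bounded factor over distance $2\pi/N$, and so $\sum_v\psi_v\asymp N$.

We first bound $\gamma_{st}$. Let $v(x)$ maximize $\psi_v(x)$, and put $g(x)=f_{v(x)}(x)$. Every $v$ is joined to $v(x)$ by an arc of the ring along which $u\mapsto\psi_u(x)$ is nondecreasing. Cauchy--Schwarz along these arcs gives
$$\sum_v\|f_v-g\|_v^2\le CN^2\cE_{st}(f),\qquad\text{and hence}\qquad\sum_v\cE_v(g)\le CN^2\cE_{st}(f).$$
For $|x-y|\le1/N$, we have $\sum_v\min\{\pi_v(x),\pi_v(y)\}\ge cN\min\{\varphi(x),\varphi(y)\}$. So $\sum_v\cE_v(g)$ is at least $cN$ times the Dirichlet form of the Metropolis chain for $\varphi$ with the same proposal.

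That chain has gap at least $cN^{-2}$, by the standard conductance argument \cite{lovasz}: points within distance $1/(4N)$ have one-step laws with constant overlap, so Gaussian isoperimetry gives conductance at least $c/N$. With $m=\int g\varphi$, we obtain
$$\sum_v\|g-m\|_v^2\le CN\Var_\varphi(g)\le CN^2\sum_v\cE_v(g)\le CN^4\cE_{st}(f).$$
This proves the bound on $\gamma_{st}$.

For parallel tempering, let $w_v(x)$ be the point of $\theta_v+2\pi\ZZ$ nearest to $x$, and let $W=\sum_{v,j}w_v(x_{v,j})$. For $a\in\{0,1\}$, let $\Pi^a\propto e^{aW}\Pi$. Since $|w_v(x)-x|\le\pi$, this is a product measure with marginals $\pi_v^a(x)\asymp\varphi(x-a)\psi_v(x)$. We claim that, under $\Pi^a$, any given move changes $W$ with probability at most $C/Z$.

A local move can change $W$ only if it starts within $1/N$ of $\theta_v+\pi+2\pi\ZZ$. There $\psi_v\le1/Z$, which proves the claim for local moves.

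For a swap between any two windows, name them and choose their angles modulo $2\pi$ so that $0\le\theta_v-\theta_u\le\pi$. Outside the set $S=[\theta_u+\pi,\theta_v+\pi]+2\pi\ZZ$, we have $w_v-w_u=\theta_v-\theta_u$. So the swap preserves $W$ unless one of the two samples lies in $S$. On $S$ we have $\cos(x-\theta_u)+\cos(x-\theta_v)\le0$, that is, $\sqrt{\psi_u\psi_v}\le1/Z$. The density of an accepted swap of $(x,y)$ is at most
$$C\,\varphi(x-a)\sqrt{\psi_u(x)\psi_v(x)}\cdot\varphi(y-a)\sqrt{\psi_u(y)\psi_v(y)}.$$
Each of the two factors has integral at most $C$ over $\RR$ and at most $1/Z$ over $S$. This proves the claim.

Under $\pi_v$, the two values of $w_v$ closest to zero each have probability at least $c$. Therefore $\Var_\Pi(W)\ge c$ and $\|\pi_v^1-\pi_v\|_{\mathrm{TV}}\ge c$. A move changes $W$ by at most $2\pi$, so the claim for $a=0$ gives $\Gap(P_n)\le C/Z$.

Finally, $\Pi^1$ is stationary for the chain that rejects all moves changing $W$. By the claim for $a=1$, that chain and $P_n$, both started from $\Pi^1$, can be coupled to agree for $t$ steps except with probability $Ct/Z$. This gives the total variation bound.
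\end{proof}

With $N=\lceil\kappa\rceil$, simulated tempering relaxes in polynomial time while parallel tempering needs exponential time. Adding windows or replicas does not help, and the failure is visible in the law of a single sample.

\section{Conclusion and Future Directions}
With polynomially many replicas per vertex, rapid mixing of parallel tempering on any graph is decided by product functions. When the graph can be filled with overlapping faces at polynomial cost, doing without normalizing constants costs only a polynomial factor. A hole can make the cost exponential. Several questions remain open. First, our lower bound uses far more replicas than one would in practice, and it would be interesting to know whether the recursion of \cite{ls} gives a quasi-polynomial bound on a grid with one replica per vertex. Second, a move that rotates samples around a whole cycle can change the winding number, much as global moves do in path integral Monte Carlo \cite{ceperley}. We have not determined whether such moves match simulated tempering on every graph. Third, one can ask for a way to detect a nearly conserved winding number from the output of a run.

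\end{document}
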